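# ADDITIVE COMPLEXITY OF MULTIPOINT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the additions and subtractions that a rational iteration without memory performs outside its evaluations of $f$. Multiplications and divisions are free, the information is of Hermite type, and order is measured at a general $f$. A single addition suffices for order $2^{(n+6)/10}$ with $n=4,14,24,\dots$ evaluations. The optimal order $2^{n-1}$ requires $(1-o(1))\,n\log n/\log\log n$ additions and can be reached with $O(n\log n)$. The two optimal families of Kung and Traub require at least $(n-1)(n-2)/2$.

## 1. INTRODUCTION

Kung and Traub [73] charge an iteration both for its evaluations and for the arithmetic that combines them. Unlike Paterson [72], they count additions. For order $2^{n-1}$ with $n$ evaluations, they place the combinatory cost between $n-1$ and $\frac32n^2+O(n)$. Colbrook [26] has proved that no higher order is possible. We ask how many additions a given order demands.

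The answer changes sharply as the order approaches its limit. One addition is enough for an order exponential in $n$. For order $2^{(1-\delta)n}$, however, the number of additions per evaluation must tend to infinity as $\delta\to0$. We show that for $n\ge2/\delta$ the least such number is $(\log\log\frac1\delta)^{1-o(1)}$. All results concern rational iterations with Hermite information, applied to a general $f$.

These terms are defined in Section 2, and the iteration with one addition is given in Section 3. Section 4 contains the lower bounds, and Section 5 constructs iterations that nearly attain them. In Section 6 we deduce bounds on efficiency and show that the square-root terms in Kung and Traub's estimates cannot be removed for their families. We close with a conjecture and an example.

## 2. BASIC CONCEPTS

An *iteration* $\varphi$ is a straight-line program with input $x$. It may use real constants, the four arithmetic operations, and $n$ evaluations

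$$y_j=f^{(d_j)}(z_j),\qquad j=0,\dots,n-1,$$

at points it has computed. Its output is denoted by $z_n$. We assume *Hermite information*: $d_j$ is the number of indices $i<j$ with $z_i=z_j$. This is scheme (3.1) of Kung and Traub [73] with every listed value counted. It includes all iterations that use values of $f$ only.

The *additive cost* $A(\varphi)$ is the number of additions and subtractions in the program, including those with a constant operand. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

We make the notion of a general $f$ precise as follows. Let $\alpha,a_1,a_2,\dots$ be indeterminates, and put

$$F=\mathbb R(\alpha,a_1,a_2,\dots),\qquad \Lambda=F[[t]],\qquad K=F((t)).$$

For $g\in K$, let $\operatorname{ord}g$ be the least exponent of $t$ in $g$. We run the program on

$$x=\alpha+t,\qquad f(X)=\sum_{s\ge1}a_s(X-\alpha)^s .$$

It must not divide by zero, and every $z_j$ must lie in $\alpha+t\Lambda$. Its *order* is $p(\varphi)=\operatorname{ord}(z_n-\alpha)$.

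This is the usual order for every analytic $f$ at which the finitely many leading coefficients arising in the program are defined and nonzero. An iteration of order at least $p$ for all $f$ has order at least $p$ in our sense, so our lower bounds apply to it. Our constructions are claimed for general $f$.

The main tool is differentiation in the direction of a perturbation $h$ of $f$. Let $h=\sum h_s(X-\alpha)^s\in\Lambda[X]$ with $h_0\in t\Lambda$. Let $D_h$ be the continuous $\mathbb R$-linear derivation of $K$ given by

$$D_h\alpha=-h_0/a_1,\qquad D_ht=h_0/a_1,\qquad D_ha_s=h_s+(s+1)a_{s+1}D_h\alpha .$$

Then $D_hx=0$. Since $D_hF\subset\Lambda$ and $D_ht\in t\Lambda$,

$$\operatorname{ord}D_hg\ge\operatorname{ord}g. \tag{2.1}$$

The definition gives $\sum_{s\ge1}(D_ha_s)(X-\alpha)^s-f'(X)D_h\alpha=h(X)$. Hence, for $z\in\alpha+t\Lambda$,

$$D_h\big(f^{(d)}(z)\big)=h^{(d)}(z)+f^{(d+1)}(z)D_hz. \tag{2.2}$$

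Put

$$e_j=z_j-\alpha,\qquad p_j=\operatorname{ord}e_j,\qquad W_j(X)=\prod_{i<j}(X-z_i),\qquad q_j=\sum_{i<j}p_i .$$

The point $z_0$ is a rational function of $x$ with value $\alpha$ at $x=\alpha$. Thus $z_0=x$ and $q_1=1$.

**Lemma 2.1.** *Let $1\le j\le n$. If $h\in W_j\Lambda[X]$, then $D_h$ annihilates $x,y_0,\dots,y_{j-1}$. Moreover, $p_j\le q_j$.*

*Proof.* For $i<j$ we have $h^{(d_i)}(z_i)=0$, so the first claim follows from (2.2) by induction on $i$. For $h=W_j$ it gives $D_hz_j=0$, that is, $D_he_j=W_j(\alpha)/a_1$. Now apply (2.1). ∎

Define the *loss* $\eta_j=q_j-p_j\ge0$ for $j\ge1$. Since $q_{j+1}=2q_j-\eta_j$,

$$p(\varphi)=2^{n-1}\Big(1-\frac{\eta_n}{q_n}\Big)\prod_{j=1}^{n-1}\Big(1-\frac{\eta_j}{2q_j}\Big). \tag{2.3}$$

The resulting bound $p\le2^{n-1}$ for Hermite information is due to Woźniakowski [76]. Perturbation by a polynomial that vanishes at the evaluation points goes back to Brent, Winograd and Wolfe [73].

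Earlier work on combinatory cost includes Kung and Traub [76] for two evaluations, and Brent and Kung [78] and Trojan [78] for one-point iteration. We know of no published superlinear lower bound on the additive cost of optimal order.

## 3. AN ITERATION WITH ONE ADDITION

Suppose first that there is no addition. A monomial $c\,x^k\prod_d f^{(d)}(x)^{k_d}$ has leading term $\alpha$ only if it equals $x$. By induction every $z_j$ equals $x$, and the order is 1.

With one addition we can make a factor close to 1, and then let $f$ supply all further nonlinearity. Write points as $z=\alpha e^\xi$ and factors as $S=e^s$, with $\xi,s\in t\Lambda$. In the expansions of this section, $O(g)$ denotes an element of $g\Lambda$. We have

$$f(z)=a_1\alpha\,\xi\exp(\kappa\xi+\cdots),\qquad \kappa=\tfrac12+\alpha a_2/a_1,$$

where the exponent is a power series in $\xi$ over $F$. If $\operatorname{ord}s>\operatorname{ord}\xi$, it follows that

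$$\ln\frac{f(zS)}{f(z)}=\ln\Big(1+\frac s\xi\Big)+\kappa s+O(s\xi), \tag{3.1}$$

$$\ln\frac{f(zS)f(z/S)}{f(z)^2}=\ln\Big(1-\frac{s^2}{\xi^2}\Big)+O(s^2). \tag{3.2}$$

Put $b=\kappa+\frac12$. The iteration begins with four evaluations and its only addition:

$$S=1+\Big(\frac{f(x)}{xf'(x)}\Big)^3,\qquad T=\frac{f(xS)}{f(x)},\qquad z=\frac{xf(x)}{f(xT)}. \tag{3.3}$$

Let $x=\alpha e^\tau$, so that $\operatorname{ord}\tau=1$. Then $f(x)/(xf'(x))=\tau-\kappa\tau^2+O(\tau^3)$. Using (3.1) twice, we find

$$s=\tau^3-3\kappa\tau^4+O(\tau^5),\qquad \ln T=\tau^2-2\kappa\tau^3+O(\tau^4),\qquad \xi=b\tau^2+O(\tau^3). \tag{3.4}$$

The iteration then repeats the following *cycle*, which takes five evaluations and replaces $(z,S)$ by $(z',S')$:

$$W=\frac{f(zS)}{f(z)},\qquad V=\frac{f(zWS)}{f(zW)},\qquad z'=\frac zV,\qquad S'=V\,\frac{f(zW/S)}{f(zW)}. \tag{3.5}$$

Call $(u,\sigma)=(\operatorname{ord}\xi,\operatorname{ord}s)$ the *type* of $(z,S)$, and suppose $u<\sigma\le\frac32u$. By (3.1),

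$$w:=\ln W=\frac s\xi\Big(1-\frac{s}{2\xi}+O(s^2/\xi^2)+O(\xi)\Big).$$

Thus $0<\operatorname{ord}w=\sigma-u<u$, and

$$\frac{s}{w+\xi}=\xi+\frac s2-\frac{\xi^3}{s}+O(\tau^{\sigma+1}).$$

Applying (3.1) and (3.2) at the point $zW=\alpha e^{w+\xi}$ gives

$$\xi'=-bs+\frac{\xi^3}{s}+O(\tau^{\sigma+1}),\qquad s'=-\xi^2(1+O(\tau)). \tag{3.6}$$

The new type is therefore $(\sigma,2u)$, unless the two terms of $\xi'$ cancel.

To exclude cancellation, regard the leading coefficients with respect to $\tau$ as rational functions of $b$, which is transcendental over $\mathbb R$. Suppose the type is $(2m,3m)$, and the leading coefficients of $\xi$ and $s$ vanish at $b=0$ with multiplicities $r+1$ and $r$. By (3.4), this holds initially with $m=1$ and $r=0$.

The two terms of $\xi'$ then have the different multiplicities $r+1$ and $2r+3$. So one cycle produces type $(3m,4m)$, with multiplicities $r+1$ and $2r+2$. In the next cycle the term $\xi^3/s$ has higher order than $bs$. That cycle produces type $(4m,6m)$, with multiplicities $2r+3$ and $2r+2$. The hypothesis is restored with $m$ doubled, and we have

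**Theorem 3.1.** *An iteration without additions has order 1. For every $i\ge0$, the start (3.3) followed by $2i$ cycles (3.5) has order $2^{i+1}$ at a general $f$. It uses at most $10i+4$ evaluations and exactly one addition.*

**Remark 3.1.** Each cycle takes only nine multiplications and divisions. For fixed $i$, the proof applies to every analytic $f$ with a simple zero $\alpha\ne0$, apart from finitely many values of $\alpha f''(\alpha)/f'(\alpha)$.

## 4. THEOREMS ON THE ADDITIONS REQUIRED

We show that a run of evaluations with small losses must contain many additions.

The proof counts linearly independent products, an idea of Shoup and Smolensky [97]. They use products of matrix entries and obtain bounds for linear circuits of restricted depth. We use products of minors, for which depth is irrelevant. Derivations are a customary tool in additive complexity; see, for example, Grigoriev and Karpinski [98].

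A difficulty here is that an iteration need not compute any prescribed rational function. We must work from its order alone.

**Lemma 4.1.** *Let $k,R\ge1$ and $m\ge2$. Put $\ell=k+2^{R-1}$ and suppose $m+\ell\le n$. Assume that*

$$(k2^R+1)\,\eta<q_{m-1},\qquad\text{where }\ \eta=\sum_{j=m-1}^{m+\ell-1}\eta_j. \tag{4.1}$$

*Then the number $A$ of additions between evaluations $m$ and $m+\ell-1$ satisfies*

$$A\ge\frac{kR}{\log(R+1)}-3\ell .$$

*Proof.* Let $B=\{m,\dots,m+\ell-1\}$, and let $I$ consist of its first $k$ elements. Put $\gamma=q_{m-1}-\eta$, so that $\gamma>k2^R\eta\ge0$. Write $g\approx g'$ when $\operatorname{ord}(g/g'-1)\ge\gamma$.

Let $j\in B$ and $i<j$. If $i=j-1$, then $q_j-p_i=q_{j-1}$. Otherwise $q_j-p_i\ge p_{j-1}=q_{j-1}-\eta_{j-1}$. Hence

$$p_j-p_i\ge\gamma\qquad(j\in B,\ i<j). \tag{4.2}$$

In particular $z_j$ is a new point, and $y_j=f(z_j)\approx a_1e_j$.

*Step 1: a matrix whose minors have low degree.* We may assume that no intermediate result is zero in $K$, since such results can be removed without creating additions. For $h\in W_m\Lambda[X]$, write $\dot g=D_hg/g$. By Lemma 2.1, $\dot g=0$ for constants and for everything computed before evaluation $m$. After that point,

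$$\begin{aligned}
g=g_1g_2^{\pm1}:&\quad \dot g=\dot g_1\pm\dot g_2,\\
g=g_1\pm g_2:&\quad \dot g=\dot g_2+\theta\,(\dot g_1-\dot g_2), &&\theta=g_1/g,\\
y_i=f(z_i):&\quad \dot y_i=\theta\,\dot z_i+h(z_i)/y_i, &&\theta=z_if'(z_i)/y_i .
\end{aligned}$$

There are at most $A+\ell$ *weights* $\theta$, and they do not depend on $h$. These rules give

$$\dot z_j=\sum_{i\in B}M_{ji}\,\frac{h(z_i)}{y_i}\qquad(j\in B), \tag{4.3}$$

where $M_{ji}$ is an integer polynomial in the weights, and $M_{ji}=0$ for $i\ge j$.

Regard the weights for a moment as indeterminates. Each is used once, to multiply one linear form. As a function of any one weight, therefore, $M=M^0+\theta M^1$ with $M^1$ of rank at most one. Consequently every minor of $M$ has degree at most one in each weight.

*Step 2: the entries.* For $i<j$ in $B$, take $h=W_j/(X-z_i)$. Only one term of (4.3) survives, and $D_hz_j=z_jM_{ji}h(z_i)/y_i$. On the other hand, $D_hz_j=-h(\alpha)/a_1+D_he_j$. By (2.1),

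$$\operatorname{ord}D_he_j-\operatorname{ord}h(\alpha)\ge p_j-(q_j-p_i)=q_i-\eta_i-\eta_j\ge\gamma .$$

So $D_hz_j\approx-h(\alpha)/a_1$. By (4.2),

$$\frac{h(\alpha)}{h(z_i)}=\prod_{l<j,\ l\ne i}\frac{e_l}{e_l-e_i}\approx\prod_{i<l<j}\Big(-\frac{y_l}{y_i}\Big).$$

With $\Pi_j=\prod_{m\le l<j}(-y_l)$, define

$$N_{ji}=\Big(-\frac{a_1z_j}{\Pi_j}\Big)\,M_{ji}\,\Big(\frac{\Pi_{i+1}}{y_i^2}\Big).$$

We have shown that

$$N_{ji}\approx y_i^{\,i-j}\quad(i<j),\qquad N_{ji}=0\quad(i\ge j). \tag{4.4}$$

Count the row and column factors as further weights. There are now at most $A+3\ell$ weights, and every minor of $N$ has degree at most one in each.

*Step 3: the minors.* For $J\subset I$ and $1\le s\le2^{R-1}$, let $\Delta(J,s)$ be the minor of $N$ with columns $J$ and rows $J+s$. The empty minor is 1. By (4.4), the term belonging to a permutation $\pi$ of $J$ is either zero or has order

$$\sum_{i\in J}(i-\pi(i)-s)\,p_i .$$

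If $i<i'$ and $\pi(i)>\pi(i')$, exchanging these two values lowers the sum by $(\pi(i)-\pi(i'))(p_{i'}-p_i)\ge\gamma$. The identity gives a nonzero term, so

$$\Delta(J,s)\approx\prod_{i\in J}y_i^{-s}.$$

For $u\in\{0,\dots,2^R-1\}^I$, let $J_r$ be the set of $i$ for which binary digit $r$ of $u_i$ is 1. Then

$$G_u:=\prod_{r=0}^{R-1}\Delta(J_r,2^r)\approx y^{-u}:=\prod_{i\in I}y_i^{-u_i}. \tag{4.5}$$

Each $G_u$ has degree at most $R$ in each weight. The $2^{kR}$ elements $G_u$ therefore lie in a $\mathbb Q$-space of dimension at most $(R+1)^{A+3\ell}$. It remains to prove that they are linearly independent.

*Step 4: independence.* Consider the matrix $C_{il}=D_{W_i}y_l/y_l$, for $i,l\in I$. Its entries lie in $\Lambda$ by (2.1), and it is triangular by Lemma 2.1. Its diagonal entry $W_i(z_i)/y_i$ has order $q_i-p_i=\eta_i$, by (4.2). Thus the entries of $C^{-1}$ have order at least $-\eta$.

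The derivations $E_i=\sum_l(C^{-1})_{il}D_{W_l}$ therefore satisfy

$$E_iy^{-u}=-u_iy^{-u},\qquad \operatorname{ord}E_ig\ge\operatorname{ord}g-\eta .$$

Suppose $\sum c_uG_u=0$ with rational $c_u$, not all zero. Among the $u$ with $c_u\ne0$, choose $u^*$ to minimize $\operatorname{ord}y^{-u}$, and call the minimum $\mu$. By (4.5),

$$\operatorname{ord}\sum c_uy^{-u}\ge\mu+\gamma .$$

Apply to this sum all the operators $E_i+r$ with $i\in I$, $0\le r<2^R$ and $r\ne u_i^*$. The result has order at least $\mu+\gamma-k2^R\eta>\mu$. But it is a nonzero rational multiple of $y^{-u^*}$, which has order $\mu$. This contradiction proves the lemma. ∎

If $p(\varphi)=2^{n-1}$, all losses vanish by (2.3), so (4.1) holds. Take $m=2$, $\ell=n-2$ and $R=\lfloor\log(n/\log n)\rfloor$. Then $k\sim n$, and we have

**Theorem 4.1.** *Every rational iteration with Hermite information that attains order $2^{n-1}$ with $n$ evaluations satisfies*

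$$A(\varphi)\ge(1-o(1))\,\frac{n\log n}{\log\log n}\qquad(n\to\infty).$$

Now suppose only that $p(\varphi)\ge2^{(1-\delta)n}$, with $\delta$ small. By (2.3) and the inequality $\log(1-u)\le-u$,

$$n\ge1/\delta,\qquad \sum_{j=1}^{n-1}\eta_j/q_j\le2\delta n .$$

Take $\ell=\lfloor\frac12\log\frac1\delta\rfloor$, $R=\lfloor\log(\ell/\log\ell)\rfloor$ and $k=\ell-2^{R-1}$. Consider the $(1-o(1))n/\ell$ blocks of length $\ell$ starting at $m=2,2+\ell,2+2\ell,\dots$.

Within a block $q_j\le2^\ell q_{m-1}$, and also $k2^R\le\ell^2$. A block that violates (4.1) therefore has

$$\sum_{j=m-1}^{m+\ell-1}\frac{\eta_j}{q_j}\ge\frac{2^{-\ell}}{\ell^2+1}.$$

Each $j$ occurs in at most two of these sums. So at most $4\delta n(\ell^2+1)2^\ell=o(n/\ell)$ blocks violate (4.1). By Lemma 4.1, each remaining block contains at least $(1-o(1))\ell\log\ell/\log\log\ell$ additions, and no addition is counted twice. Hence we have

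**Theorem 4.2.** *Every rational iteration with Hermite information that attains order at least $2^{(1-\delta)n}$ with $n$ evaluations satisfies*

$$A(\varphi)\ge(1-o(1))\,n\,\frac{\log\log(1/\delta)}{\log\log\log(1/\delta)}.$$

*Here $o(1)$ tends to zero with $\delta$, uniformly in $n$ and $\varphi$.*

## 5. THEOREMS ON THE ADDITIONS THAT SUFFICE

We first approximate inverse interpolation with few multiplications, treating linear combinations with rational coefficients as free. We then replace each linear combination, however long, by a single subtraction.

When linear combinations are free, the following operations on polynomials of degree $O(T)$ take $O(T)$ multiplications:

1. a product, by evaluation and interpolation at rational points;
2. a reciprocal modulo $Y^T$, given the reciprocal of the constant term (Sieveking [72], Kung [74]);
3. division with remainder by a monic polynomial, which reduces to the first two.

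Negative powers of $Y$ can be reduced modulo $V$ at the same cost. Indeed, if $B=1/V\bmod Y^T$, then $Y^{-T}\equiv(1-VB)/Y^T\pmod V$.

The dyadic schedule below is that of on-line multiplication (Fischer and Stockmeyer [74], van der Hoeven [02]).

**Lemma 5.1.** *Let $N\ge2$ be a power of two. There is a program that reads triples $(y_j,1/y_j,w_j)$ for $j=1,\dots,N$, and outputs a value $r_j$ before reading triple $j+1$. It uses rational linear combinations and $O(N\log N)$ multiplications, and has the following property.*

*Suppose $p_i=\operatorname{ord}y_i\ge1$ and $w_i=G(y_i)$ for $i\le j$, where $G\in\Lambda[[Y]]$. Suppose also that $p_{i+1}\ge\frac32p_i$ for $i<j$. Then*

$$\operatorname{ord}(r_j-G(0))\ge p_1+\dots+p_j .$$

*Proof.* Later inputs do not affect $r_j$, so we may assume the hypotheses for all $N$ inputs. For an interval $I$, put $V_I=\prod_{i\in I}(Y-y_i)$. Write $V_j=V_{[1,j]}$, and define

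$$\mu_j(s)=\sum_{i\le j}\frac{w_i\,y_i^{-s}}{V_j'(y_i)},\qquad s\ge1.$$

The polynomial interpolating the first $j$ data has value $-V_j(0)\mu_j(1)$ at zero. It differs from $G$ by an element of $V_j\Lambda[[Y]]$. We keep $V_j(0)$ and its reciprocal as running products, so it suffices to find $\mu_j(1)$ modulo $\Lambda$.

Since $p_1+\dots+p_{i-1}\le2p_i$, term $i$ of $\mu_j(s)$ has order at least

$$-(s+j-i+2)p_i\ \ge\ -(s+2)p_j. \tag{5.1}$$

Say that an approximation has *accuracy $T$ at $y_i$* if its relative error has order at least $Tp_i$. If $I$ precedes $i$, the first $3T$ terms of $1/V_I$ in powers of $Y$ have accuracy $T$ at $y_i$, because $\operatorname{ord}(y_i/y_l)\ge p_i/3$ for $l\in I$. If $I$ follows $i$, the same is true of the expansion in powers of $1/Y$, because $\operatorname{ord}(y_l/y_i)\ge p_i/2$.

*Summaries.* Once a dyadic interval $I$ of length $d$ has been read, we form three polynomials:

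- $V_I$;
- $H_I=\sum_{i\in I}w_iV_I/(Y-y_i)$;
- a polynomial $U_I$ of degree less than $d$ that approximates $1/V_I'$ with accuracy $d$ at each $y_i$, $i\in I$.

For $d=1$, take $U_I=1$. Note that the Newton step $U\mapsto U(2-UV_I')\bmod V_I$ doubles the accuracy.

Let $I$ have halves $J$ and $L$, each of length $d$. Then $V_I=V_JV_L$ and $H_I=H_JV_L+H_LV_J$. Let $B_J$ and $B_L$ be the truncated expansions of $1/V_J$ and $1/V_L$ that have accuracy $d$ on the opposite half. The polynomial

$$U_JB_L^2V_L+U_LB_J^2V_J\ \bmod V_I$$

approximates $1/V_I'$ with accuracy $d$ on both halves, since one summand vanishes on each. One Newton step gives $U_I$. The merge costs $O(d)$.

*States.* We traverse the dyadic intervals recursively from left to right. On entering $(a,a+b]$, we hold $V_a\bmod Y^{33b}$ and values $m(s)$ such that

$$\operatorname{ord}\big(m(s)-\mu_a(s)\big)\ge-\max(0,s-b-1)\,p_{a+1}\qquad(s\ge1). \tag{5.2}$$

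By (5.1), the value $m(s)=0$ satisfies (5.2) whenever $s\ge3b+7$, and we always make that choice. At the root, $V_0=1$ and all $m(s)=0$. The state for a left half is obtained by truncation.

Let $d=b/2$ if $b>1$, and $d=1$ if $b=1$. After $I=(a,a+d]$ has been read, expand $1/V_I=\sum_{r\ge0}h_rY^{-d-r}$. Then $\operatorname{ord}h_r\ge rp_{a+1}$, and

$$\mu_{a+d}(s)=\sum_{r\ge0}h_r\,\mu_a(s+d+r)+\sum_{i\in I}\frac{w_i\,y_i^{-s}}{V_a(y_i)V_I'(y_i)}. \tag{5.3}$$

The series converges by (5.1). We approximate (5.3) for $s\le3d+6$.

In the first sum, replace $\mu_a$ by $m$. All the required sums then come from one polynomial product. By (5.2), the error has order at least

$$-\max\big(0,s-(b-d)-1\big)\,p_{a+1}. \tag{5.4}$$

In the second sum, term $i$ has order at least $-11dp_i$, by (5.1). Refine $U_I$ by four Newton steps to obtain $U$, and put

$$Q=H_I\,U\cdot(1/V_a\bmod Y^{33d})\ \bmod V_I .$$

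Then $Q(y_i)$ approximates $w_i/V_a(y_i)$ with accuracy $11d$. By partial fractions, the coefficient of $Y^{s-1}$ in $-Q/V_I$ equals the second sum modulo $\Lambda$.

If $b>1$, then (5.4) gives (5.2) for the right half, and $V_aV_I\bmod Y^{33d}$ completes its state. If $b=1$, then (5.4) shows that we have found $\mu_{a+1}(1)$ modulo $\Lambda$, as required.

An interval of length $b$ costs $O(b)$ apart from its halves. The total is $O(N\log N)$. ∎

The next lemma uses a small parameter, as in the approximate algorithms of Bini et al. [79]. An iteration obtains such a parameter without additions, by raising $f(x)$ to a power.

**Lemma 5.2.** *Suppose a program uses rational linear combinations and $M$ multiplications. Let its inputs, including the constant 1, have order at least $-P$, where $P\ge1$. Let $\varepsilon\ne0$ have order at least $2^{M+3}P$.*

*Given $\varepsilon$, the program can be simulated step by step with output errors of order at least $P$. The simulation uses $3M$ additions, plus one for each input and each output.*

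*Proof.* For each input or product $g$, form $1+\varepsilon g$. Each operand and each output is a combination $\sum(n_i/n_0)g_i$ with integers $n_i$. Replace it by

$$\frac{\prod_i(1+\varepsilon g_i)^{n_i}-1}{n_0\,\varepsilon}.$$

If all $g_i$ have order at least $-P'$, where $\operatorname{ord}\varepsilon>P'$, this introduces an error of order at least $\operatorname{ord}\varepsilon-2P'$.

By induction, after $r$ multiplications the exact and simulated values have order at least $-2^rP$, and their differences have order at least $\operatorname{ord}\varepsilon-2^{r+2}P$. For $r\le M$ the last quantity is at least $P$. ∎

We now assemble the iteration. Let $g\in F[[Y]]$ be the inverse series of $f$, with $g(0)=\alpha$. Put $z_0=x$ and $z_1=x+y_0$, so that $p_0=p_1=1$. Define

$$G(Y)=\frac{g(Y)-x}{Y-y_0}\in\Lambda[[Y]],\qquad w_j=\frac{z_j-x}{y_j-y_0}=G(y_j).$$

Then $\alpha=x-y_0G(0)$.

Fix a power of two $N\ge8$. Start a copy of the program of Lemma 5.1 at each index $1,1+N/2,1+N,\dots$, and run it for $N$ inputs. Simulate each copy by Lemma 5.2, with $P=2^n$ and with $\varepsilon$ a power of $y_0$. Take $r_j$ from the oldest running copy, and set

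$$z_{j+1}=x-y_0r_j .$$

This uses $O((n+N)\log N)$ additions. The discarding of old data follows the interpolatory iterations with memory of Traub [64].

Let $\rho=(2/3)^{N/2}<\frac12$. We prove by induction on $j\ge1$ that

$$p_{j+1}\ge\tfrac32p_j,\qquad \eta_{j+1}\le\rho\,q_{j+1}. \tag{5.5}$$

Lemma 2.1, applied to the program so far, gives $y_j\ne0$ and $q_{j+1}\le P$. Hence Lemma 5.2 applies, and its errors do not weaken the estimate of Lemma 5.1.

For $j\le N$, that estimate gives $p_{j+1}\ge q_{j+1}\ge2p_j$. Thus $\eta_{j+1}=0$.

For $j>N$, the oldest copy has read at least the inputs $j-N/2,\dots,j$. By induction each earlier $q_i$ grows by a factor of at least $\frac32$, so

$$p_{j+1}\ge q_{j+1}-q_{j-N/2}\ge q_{j+1}-\rho q_j\ge p_j+\tfrac12q_j .$$

This proves (5.5).

By (2.3), the order is $2^{n-1}$ if $n\le N$, and is always at least $2^{n-1}(1-\rho)^n$. Choose the least admissible $N\ge n$, or the least admissible $N$ with $1-\rho\ge2^{-\delta/2}$. The latter is $O(\log\frac1\delta)$. We have

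**Theorem 5.1.** *At a general $f$, the following are attained by rational iterations using $n$ values of $f$ and no derivatives.*

1. *For $n\ge2$: order $2^{n-1}$, with $O(n\log n)$ additions.*
2. *For $0<\delta\le\frac14$ and $n\ge2/\delta$: order at least $2^{(1-\delta)n}$, with $O(n\log\log\frac1\delta)$ additions.*

**Remark 5.1.** These iterations use many multiplications and rely on exact arithmetic. They show that Theorem 4.1 can be improved by at most a factor $O(\log\log n)$.

## 6. THEOREMS ON EFFICIENCY

Let $c(f^{(i)})$ be the cost of evaluating $f^{(i)}$, let $c_f=\min_ic(f^{(i)})$, and let $v_i(\varphi)$ be the number of evaluations of $f^{(i)}$. Define the *additive efficiency*

$$e_+(\varphi,f)=\frac{\log p(\varphi)}{\sum_iv_i(\varphi)c(f^{(i)})+A(\varphi)} .$$

The measure $e(\varphi,f)$ of Kung and Traub [73] has the full combinatory cost in place of $A(\varphi)$. Upper bounds on $e_+$ therefore also bound $e$. Let $E_+(f)$ be the supremum of $e_+(\varphi,f)$ over the iterations of Section 2.

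Take $\delta=c_f^{-1/2}$. If $\log p(\varphi)<(1-\delta)n$, the evaluations alone give $1/e_+\ge c_f+\sqrt{c_f}$. Otherwise we use $1/e_+\ge c_f+A(\varphi)/n$ and Theorem 4.2. For a bound in the other direction, we use Theorem 5.1 with $\delta=1/c(f)$. This gives

**Theorem 6.1.** *For rational iterations with Hermite information, with order measured at a general $f$, as $c_f\to\infty$,*

$$c_f+(1-o(1))\frac{\log\log c_f}{\log\log\log c_f}\ \le\ \frac1{E_+(f)}\ \le\ c(f)+O(\log\log c(f)).$$

We compare this with the families $\Psi_n$ and $\omega_n$ of Kung and Traub [74], both of order $2^{n-1}$. In our numbering, $\Psi_n$ starts with $f(x)$ and $f(x+\beta f(x))$ for a constant $\beta\ne0$, while $\omega_n$ starts with $f(x)$ and $f'(x)$. Each later point is the value at zero of the inverse interpolation polynomial for all the data so far.

Let $P_j$ be that polynomial for the first $j$ data, and let $Z_j$ be its node polynomial. For $j\ge2$,

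$$z_{j+1}=z_j+\big(z_j-P_j(y_j)\big)\frac{Z_j(0)}{Z_j(y_j)}. \tag{6.1}$$

The quantities $x,y_0,y_1,\dots$ are algebraically independent. Indeed, for $j\ge1$ the derivation $D_{W_j}$ annihilates those preceding $y_j$ but not $y_j$ itself, and $\partial/\partial a_1$ does the same for $j=0$.

Consider (6.1) as a rational function of $y_j$ over $F_j=\mathbb R(x,y_0,\dots,y_{j-1})$. It has a pole at each earlier function value $y_i$, because $z_j-P_j(y_i)=z_j-z_i\ne0$. Thus it has at least $j-1$ algebraically independent poles.

We now count parameters in the manner of Belaga [58]. Suppose $A$ additions are made between receiving $y_j$ and forming $z_{j+1}$. By induction, every result is an element of $F_j$ times a Laurent monomial in $y_j,S_1,\dots,S_A$. Here $S_r=M_r+c_rM_r'$, where $c_r\in F_j$ and $M_r,M_r'$ are Laurent monomials in $y_j,S_1,\dots,S_{r-1}$.

All finite poles are then algebraic over $\mathbb Q(c_1,\dots,c_A)$, so $A\ge j-1$. Sum over $j=2,\dots,n-1$, and use $c/(n-1)+(n-1)/2\ge\sqrt{2c}$. We have

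**Theorem 6.2.** *Let $n\ge2$. Every rational program that makes exactly the evaluations of $\Psi_n$ or $\omega_n$ and returns its output uses at least $(n-1)(n-2)/2$ additions. Consequently,*

$$e_+(\Psi_n,f)\le\frac1{c(f)+\sqrt{2c(f)}-\frac12},\qquad e_+(\omega_n,f)\le\frac1{c(f)+\sqrt{2c(f')}-\frac12}$$

*whenever $c(f)\ge1$.*

**Remark 6.1.** The same bounds hold for $e$. Theorems 5.2 and 5.4 of Kung and Traub [73] are therefore best possible for their families, apart from the constants multiplying the square roots. By Theorem 5.1, the quadratic additive cost is caused by exact interpolation and is not required for optimal order.

## 7. A CONJECTURE

We have not closed the gap between Theorems 4.1 and 5.1. The factor $\log\log n$ arises because (4.5) multiplies about $\log n$ minors, each of which may involve every weight. We expect the upper bound to be the true one.

**Conjecture 7.1.** *There is a constant $C>0$ such that, for large $n$, every rational iteration of order $2^{n-1}$ with $n$ evaluations uses at least $Cn\log n$ additions.*

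The conjecture also allows information that is not of Hermite type, which our lower bounds do not cover.

## 8. NUMERICAL EXAMPLE

We apply the iteration of Section 3 to $f(x)=\ln x$, with $\alpha=1$ and starting point $e^{0.01}$. Here $\kappa=0$, and (3.1) and (3.2) hold without remainders. Table 8.1 lists the errors obtained from these exact relations, to two digits. The only addition in the iteration is $1+10^{-6}$.

| Stage | Evaluations | Order | $z-\alpha$ |
|---|---|---|---|
| input | 0 | 1 | $1.0\times10^{-2}$ |
| start (3.3) | 4 | 2 | $5.0\times10^{-5}$ |
| cycle 1 | 9 | 3 | $-3.7\times10^{-7}$ |
| cycle 2 | 14 | 4 | $1.3\times10^{-9}$ |
| cycle 3 | 19 | 6 | $5.3\times10^{-14}$ |
| cycle 4 | 24 | 8 | $8.4\times10^{-19}$ |

Table 8.1
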